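# PARTITIONED QUANTILE REGRESSION WITHOUT OVERLAP: THE ORACLE PROPERTY AND SHARP INFERENCE WHEN IT FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise inference in the quantile regression model of Zhang (2017, *Econometric Theory* 33, 1081–1120) without assuming that the regressors have a joint density bounded away from zero. The coefficient functions lie in a known Hölder ball of order above one, and their regressors are bounded. The nuisance function lies in a known convex symmetric class with entropy exponent below one. The conditional error distribution has, at zero, a derivative bounded above and below and a quadratic remainder. Under local regularity of two moment matrices, we construct an estimator whose distance from the infeasible local polynomial estimator is governed by one modulus of the design. If the error has bounded Fisher information, no estimator comes closer, so we obtain a necessary and sufficient condition for the oracle property. The condition holds at almost every point of every fixed absolutely continuous design. A second estimator has a normal expansion with an observable bias bound under every design. When the least favorable regression function is uniformly small, its one-sided confidence intervals are asymptotically minimax, constant included.

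## 1. INTRODUCTION

Consider a random sample from the model

$$Y=\theta(X)+m(Z)+g(X)^\top W+U, \tag{1.1}$$

where $X$ is scalar, $W\in\mathbb R^{p_W}$, and the $\tau$-th quantile of $U$ given $S=(X,W,Z)$ is zero. The objects of interest are $\theta'(x_0)$, $g(x_0)$, $g'(x_0)$ and higher derivatives. The function $m$ is a nuisance. Additive, partially linear and varying coefficient quantile regressions are special cases. We ask for which laws of $S$, or *designs*, these objects can be estimated as if $m$ were known, and what can be done for the other designs.

Zhang (2017), building on Christopeit and Hoderlein (2006), gives an asymptotic normality theorem for (1.1). His estimator evaluates fitted quantiles at artificial points $(X_i,W_i,Z_k)$. It therefore needs full overlap, that is, a joint density bounded away from zero on a product set. The oracle theorems of Horowitz and Lee (2005) and Lee, Mammen, and Park (2010) for additive quantile models make the same type of assumption, as does the recent work of Zhan (2026). Overlap can fail in applications. In a control function model (Lee, 2007), for example, $Z$ contains a first-stage residual that constrains $X$, and with weak instruments the two are nearly collinear (Han, 2020).

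More is known for mean regression. Wahl (2014) obtains oracle $L_2$ risk under a positive angle between the component spaces and a Hilbert–Schmidt condition. Donoho (1994) and Armstrong and Kolesár (2018) describe optimal inference in fixed designs by a modulus of continuity. For random designs without overlap, Mou, Ding, Wainwright, and Bartlett (2023) prove a modulus lower bound for convex classes and attain it, up to a constant, over Hilbert balls. Hirshberg and Wager (2021) correct a pilot fit with minimax balancing weights when the functional has a square-integrable representer. These results rely on a moment condition that is linear in the regression function. The quantile moment is nonlinear, and its slope is an unknown conditional density. Giessing and Wang (2021) use balancing weights with estimated densities in sparse linear quantile models. Zhang, Liu, and Zhang (2026) use higher-order corrections to weaken smoothness requirements for quantile treatment effects, a question complementary to ours.

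Under the assumptions summarized in the abstract, we prove three results.

1. A modulus $\Delta_n$ of the design determines how closely the oracle can be matched (Theorem 3.1). One estimator, which does not know the design, matches it whenever this is possible. The converse uses bounded Fisher information.
2. For a fixed design, absolute continuity alone gives the oracle property at almost every $x_0$ (Corollary 3.2).
3. Bias-aware normal inference is valid under every design. Its one-sided intervals attain the exact minimax constant when the least favorable function is uniformly small (Theorem 4.1).

The first result improves Theorem 3.1 of Zhang (2017) even under full overlap. For $Z\in\mathbb R^{p_Z}$, we need $m$ to have smoothness above $p_Z$, instead of above $3(1+p_W+p_Z)/2$. We allow the rate-optimal bandwidth, which his conditions exclude.¹ We also obtain the variance of the oracle itself.² There are two costs. We replace continuity of the error density at zero by a Lipschitz-type condition, and our estimators use a known smoothness class.

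Section 2 constructs the first estimator and Section 3 gives its large sample theory. Section 4 develops inference for arbitrary designs. Section 5 works out a nearly collinear design, and Section 6 concludes. Proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Write $\mathbf W=(1,W^\top)^\top$, $\phi=(\theta,g^\top)^\top$, $\eta=(\phi,m)$ and

$$q_\eta(S)=\phi(X)^\top\mathbf W+m(Z).$$

Coordinates are numbered from zero, and $\iota_l$ is the $l$-th unit vector. The true parameter is $\eta_0$. Let $\psi(u)=\tau-I\{u\le0\}$ and $\rho(u)=u\psi(u)$. The symbol $P$ denotes expectation over a new observation, and $\|\cdot\|_2$ is the $L_2(P)$ norm.

**Assumption 2.1.** $X\in[-1,1]$, $|W|\le C_0$, and $Z$ takes values in a measurable space. The parameter $\eta_0$ belongs to the known set $\mathcal F=\mathcal H^{p_W+1}\times\mathcal M$, where:

(i) $\mathcal H$ is a Hölder ball of order $\beta>1$. With $k=\lceil\beta\rceil-1$, it consists of the functions on $[-1,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $C_0$ and whose $k$-th derivative is $(\beta-k)$-Hölder with constant $C_0$.

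(ii) $\mathcal M$ is convex, symmetric and compact in the supremum norm. Its $\epsilon$-entropy in that norm is at most $C_0\epsilon^{-t}$, where $1/\beta\le t<1$.

A Hölder ball of order $\beta_m>p_Z$ on a cube satisfies (ii); see van der Vaart and Wellner (1996, Theorem 2.7.1). So does a class of additive functions with univariate components of order above one. We give $\mathcal H$ the $C^k$ topology, so that $\mathcal F$ is compact.

Fix $x_0\in(-1,1)$, $0\le j\le k$ and $0\le l\le p_W$ with $(l,j)\ne(0,0)$. The target is

$$\Theta_0=L\eta_0,\qquad L\eta=\phi_l^{(j)}(x_0).$$

Let $K$ be a bounded probability density supported on $[-1,1]$, and let $h$ be a bandwidth. Put $u=(X-x_0)/h$ and $\mathbf r(u)=(1,u,\dots,u^k)^\top$. The *oracle* runs a quantile regression of $Y-m(Z)$ on $\mathbf r(u)\otimes\mathbf W$ with weights $K(u)$. Its estimate $\widetilde\Theta$ is $j!h^{-j}$ times the coefficient on $u^j\mathbf W_l$. With $\Lambda=\int\mathbf r\mathbf r^\top K$, define

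$$K_j(u)=j!\,\iota_j^\top\Lambda^{-1}\mathbf r(u)K(u),\qquad L_h\eta=h^{-j}\int K_j(u)\phi_l(x_0+hu)\,du .$$

The oracle is centered at $L_h\eta_0=\Theta_0+O(h^{\beta-j})$.

To motivate our estimator, let $f(S)$ be the conditional density of $U$ at zero. For a pilot $\widehat\eta$, put $\widehat U=Y-q_{\widehat\eta}(S)$. For a weight $v(S)$,

$$P[v\psi(\widehat U)]\approx P[vfq_{\eta_0-\widehat\eta}].$$

Adding an average of $v\psi(\widehat U)$ to $L_h\widehat\eta$ thus removes the pilot error if $P[vfq_\delta]\approx L_h\delta$ for all plausible errors $\delta$. Without overlap there are two difficulties. The weight may concentrate where the pilot is poor, and $f$ cannot be estimated where data are sparse. The first two stages below deal with these in turn.

Fix $\alpha\in(t,1)$ and put $p=2+\alpha$. Split the sample into three equal parts, with empirical averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$. For simplicity, $n$ is a multiple of three.

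In the first stage, let $\widehat\eta$ minimize $\max_{\eta'\in\mathcal F}Q(\eta,\eta')$ over $\eta\in\mathcal F$, where

$$Q(\eta,\eta')=\mathbb P_1\big[|q_\eta-q_{\eta'}|^\alpha\{\rho(Y-q_\eta)-\rho(Y-q_{\eta'})\}\big]. \tag{2.1}$$

With $b=(nh)^{-1/7}$, also compute

$$\widehat D=\mathbb P_1\big[h^{-1}K(u)\mathbf W\mathbf W^\top b^{-2}(b-|\widehat U|)_+\big],\qquad w=h^{-j-1}K_j(u)\,\iota_l^\top\widehat D^{-1}\mathbf W .$$

A generalized inverse is used if needed.

In the second stage, define for $\delta\in2\mathcal F$

$$\xi_\delta=\operatorname{sgn}(q_\delta)\big(|q_\delta|^{1/2}-|\widehat U|\big)_+ . \tag{2.2}$$

This is an observable substitute for $fq_\delta$. Let $(\widehat\lambda,\widehat\zeta)$ minimize, over $\lambda\ge0$ and $\zeta\in\mathcal F$,

$$J(\lambda,\zeta)=\max_{\delta\in2\mathcal F}\frac{|L_h\delta-\mathbb P_2[(w+\lambda q_\zeta)\xi_\delta]|}{1+n\mathbb P_2|q_\delta|^p}+\lambda\big(n^{-1}+\mathbb P_2q_\zeta^2\big). \tag{2.3}$$

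In the third stage, set $\widehat v=w+\widehat\lambda q_{\widehat\zeta}$ and compute

$$L_h\widehat\eta+\mathbb P_3[\widehat v\psi(\widehat U)]. \tag{2.4}$$

The estimator $\widehat\Theta$ is the average of (2.4) over the three cyclic rotations of the subsamples. Let $\widehat J$ be the corresponding average of the minima of (2.3). All minimizers exist by compactness, continuity and $J\ge\lambda/n$, and we choose them measurably.

**Remark 2.1.** The factor $|q_\eta-q_{\eta'}|^\alpha$ in (2.1) penalizes large errors on small sets. It gives $P|q_{\widehat\eta}-q_{\eta_0}|^p=O_p(1/n)$ under every design. Estimation through pairwise comparisons follows Le Cam and Birgé; see Baraud, Birgé, and Sart (2017).

**Remark 2.2.** The form of (2.3)–(2.4) is borrowed from Hirshberg and Wager (2021), and $\widehat D$ is a version of the estimator of Powell (1991). The ingredient specific to our problem is (2.2). It is $q_\delta$ times a triangular kernel with bandwidth $|q_\delta|^{1/2}$. This bandwidth changes with the direction being balanced, and no smoothing over covariates is involved.

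## 3. LARGE SAMPLE PROPERTIES

The design, the error law and $\eta_0\in\mathcal F$ may all vary with $n$, while the constants in the assumptions stay fixed. Our limits are therefore uniform over $\mathcal F$.

**Assumption 3.1.** The observations are i.i.d. from (1.1). There is a measurable function $f$ with $0<\underline f\le f(S)\le C_0$ such that

$$|\Pr(U\le y\mid S)-\tau-yf(S)|\le C_0y^2\quad\text{for all }y .$$

**Assumption 3.2.** $h\to0$, $nh\to\infty$ and $nh^{2\beta+1}=O(1)$. The variable $X$ has a density $f_X$ near $x_0$. Put

$$D(x)=f_X(x)\mathrm E[f\mathbf W\mathbf W^\top\mid X=x],\qquad\Sigma(x)=f_X(x)\mathrm E[\mathbf W\mathbf W^\top\mid X=x].$$

There are fixed positive definite matrices $D$ and $\Sigma$ with

$$\int_{-1}^1\big\{\|D(x_0+hu)-D\|+\|\Sigma(x_0+hu)-\Sigma\|\big\}\,du\to0 .$$

Assumption 3.1 holds if the conditional density is uniformly Lipschitz near zero and is bounded above and below there. It requires no continuity in the covariates. Assumption 3.2 is a standard condition for normality of the oracle itself. It involves $Z$ only through an average of $f$, so $Z$ may be discrete, singular, or a function of $(X,W)$.

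Let $\sigma_n=(nh^{2j+1})^{-1/2}$ and $v_0=h^{-j-1}K_j(u)\iota_l^\top D^{-1}\mathbf W$. These are the oracle's rate and influence weight. Define

$$\Delta_n=\max\big\{|L_h\eta-P[v_0fq_\eta]|:\ \eta\in\mathcal F,\ Pq_\eta^2\le1/n\big\}. \tag{3.1}$$

Roughly, $\Delta_n$ measures how far a statistically undetectable change in $(\phi,m)$ can move the oracle.

**THEOREM 3.1.** *Let Assumptions 2.1, 3.1 and 3.2 hold.*

*(i) We have*

$$\widehat\Theta-\widetilde\Theta=O_p(\Delta_n)+o_p(\sigma_n).$$

*Moreover, $\widehat J=O_p(\Delta_n)+o_p(\sigma_n)$ and $\Delta_n=O_p(\widehat J)+o_p(\sigma_n)$.*

*(ii) If $\Delta_n=o(\sigma_n)$, then*

$$\sqrt{nh^{2j+1}}\,(\widehat\Theta-L_h\eta_0)\to^d\mathcal N\Big(0,\ \tau(1-\tau)\,\iota_l^\top D^{-1}\Sigma D^{-1}\iota_l\int K_j^2\Big).$$

*The convergence is joint over the pairs $(l,j)$ that satisfy this condition. The limiting covariances are $\tau(1-\tau)\iota_l^\top D^{-1}\Sigma D^{-1}\iota_{l'}\int K_jK_{j'}$.*

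*(iii) Suppose that, given $S$, the squared Hellinger distance between the laws of $U$ and $U+a$ is at most $C_1a^2$ for all $a$. There is $c>0$ such that, along any subsequence on which $\Delta_n/\sigma_n$ is bounded away from zero, every estimator $T_n$ satisfies*

$$\liminf_n\ \sup_{\eta_0\in\mathcal F}\Pr\big(|T_n-\widetilde\Theta|\ge c\Delta_n\big)\ge3/8 .$$

*This holds even if $T_n$ uses the design and the error law.*

The Hellinger condition follows from a uniform bound on the Fisher information for location. Under it, some estimator is uniformly within $o_p(\sigma_n)$ of the oracle **if and only if** $\Delta_n=o(\sigma_n)$, and $\widehat\Theta$ is then such an estimator. By (i), this is equivalent to $\widehat J/\sigma_n\to^p0$, so the data carry a diagnostic for the oracle property.

If $h\asymp n^{-1/(2\beta+1)}$ and the condition holds, $\widehat\Theta$ has the univariate rate $n^{-(\beta-j)/(2\beta+1)}$. For $\beta=2$, symmetric $K$ and a fixed twice continuously differentiable $g$, the leading bias of $\widehat g(x_0)$ is $h^2g''(x_0)\int u^2K/2$. In that case levels and first derivatives are asymptotically independent, as in Zhang (2017).

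**COROLLARY 3.2.** *Let Assumptions 2.1 and 3.1 hold, let the law of $(S,U)$ be fixed, and let $h$ be as in Assumption 3.2.*

*(i) Suppose that Assumption 3.2 holds and that $S$ has a density $f_S$ with respect to $dx\otimes\varrho(dw,dz)$, for a $\sigma$-finite measure $\varrho$. Suppose that*

$$\int_{-1}^1\!\int|f_S(x_0+au,w,z)-f_S(x_0,w,z)|\,d\varrho\,du\to0\quad\text{as }a\to0 .$$

*Suppose also that the measure $\nu_0=f_S(x_0,\cdot)\varrho$ is nonzero, and that no $c^\top W$ with $c\ne0$ equals a function of $Z$ almost everywhere under $\nu_0$. Then $\Delta_n=o(\sigma_n)$ for all $(l,j)\ne(0,0)$.*

*(ii) If $S$ has a Lebesgue density, the conditions of (i) hold at almost every $x_0$ under the law of $X$.*

Part (ii) puts no restriction on the shape of the support and needs no bounds on the density. Part (i) also allows discrete regressors. If the density is positive and continuous on a compact rectangle and $f$ is continuous, every interior $x_0$ qualifies.

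## 4. INFERENCE UNDER AN ARBITRARY DESIGN

We now drop Assumption 3.2. When the oracle cannot be matched, inference has to allow for bias. We follow the criterion of Armstrong and Kolesár (2018): among lower confidence bounds with coverage $\pi_1$, minimize the worst-case $\pi_2$-quantile of the distance to $\Theta_0$. Fix $\pi_1,\pi_2\in(1/2,1)$, and put $z_i=\Phi^{-1}(\pi_i)$ and $\kappa=(z_1+z_2)/2$.

### 4.1. The Estimator

Let the first two subsamples have size $N=\lceil n/\log n\rceil$, and put the remaining observations in the third. Compute $\widehat\eta$ and $\xi_\delta$ as before. Write $[a]_\epsilon$ for $a$ clipped to $[-\epsilon,\epsilon]$, and set

$$\epsilon_n=\exp(-\sqrt{\log n}),\qquad\chi_\zeta=[q_\zeta]_{\epsilon_n},$$

$$\mathcal C=\{\delta\in\mathcal F-\widehat\eta:n\mathbb P_2|q_\delta|^p\le\log^2n\},\qquad\mathcal U=\{\zeta\in\mathcal F:n\mathbb P_2\chi_\zeta^2\le\log n\}.$$

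For $\lambda\ge0$ and $\zeta\in\mathcal U$, put $v=\lambda\chi_\zeta$. Let $c+B$ and $c-B$ be the maximum and minimum of $L\delta-\mathbb P_2[v\xi_\delta]$ over $\delta\in\mathcal C$. Define

$$s_0=\{\tau(1-\tau)\mathbb P_2v^2/n\}^{1/2},\qquad s=s_0+\lambda/(n\log n).$$

Minimize $B+\kappa s$ over $(\lambda,\zeta)$, and mark the resulting values with hats. The estimator and the lower confidence bound are

$$\check\Theta=L\widehat\eta+\widehat c+\mathbb P_3[\widehat v\psi(\widehat U)],\qquad\underline\Theta=\check\Theta-\widehat B-z_1\widehat s .$$

### 4.2. Validity and Optimality

Define

$$\omega_n=\max\{L\eta:\eta\in\mathcal F,\ Pq_\eta^2\le r_n^2\},\qquad r_n^2=\frac{\kappa^2\tau(1-\tau)}{n\underline f^{\,2}} . \tag{4.1}$$

**Assumption 4.1.** For large $n$, some maximizer $\eta^*$ in (4.1) satisfies $|q_{\eta^*}(S)|\le\epsilon_n$ almost surely.

This Lindeberg-type condition does not require overlap. Suppose that the $q_\eta$ are uniformly Hölder, and that every ball of radius $a\le1$ centered in the support has probability at least $c_1a^{c_2}$, with $c_1,c_2$ fixed. Then $Pq_\eta^2=O(1/n)$ forces $|q_\eta|$ to be polynomially small on the support, and the condition holds. This covers designs on smooth compact manifolds and densities that vanish polynomially.

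**THEOREM 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let $\varepsilon\in(0,1)$.*

*(i) For every sequence of designs, possibly on an enlarged probability space,*

$$\check\Theta-\Theta_0=\widehat b+\widehat s_0G_n+\widehat s\,o_p(1),\qquad G_n\to^d\mathcal N(0,1),\qquad\Pr(|\widehat b|\le\widehat B)\to1 .$$

*In particular, $\liminf_n\Pr(\underline\Theta\le\Theta_0)\ge\pi_1$.*

*(ii) Under Assumption 4.1, $\widehat B+\kappa\widehat s\le\{1+o_p(1)\}\omega_n$, and*

$$\liminf_n\Pr\{\Theta_0-\underline\Theta\le2(1+\varepsilon)\omega_n\}\ge\pi_2 .$$

*(iii) Let Assumption 4.1 hold, and let $U$ be independent of $S$ with density $\underline f\exp\{-\underline f\rho(u)/(\tau(1-\tau))\}$. Every lower bound $T_n$ with $\liminf_n\inf_{\eta_0\in\mathcal F}\Pr(T_n\le\Theta_0)\ge\pi_1$ satisfies*

$$\limsup_n\ \inf_{\eta_0\in\mathcal F}\Pr\{\Theta_0-T_n\le2(1-\varepsilon)\omega_n\}<\pi_2 .$$

*This holds even if $T_n$ uses the design and the error law.*

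The error law in (iii) satisfies Assumption 3.1 with $f\equiv\underline f$ when $C_0$ is large enough. Under Assumption 4.1, therefore, $2\omega_n$ is the exact asymptotic minimax value over that class of errors. The procedure attains it without knowing $\underline f$ or the design. Part (i) also justifies the two-sided interval $\check\Theta\pm(\widehat B+z\widehat s)$, with $z$ the usual normal critical value. None of this requires $\Theta_0$ to be point identified.

## 5. A NEARLY COLLINEAR EXAMPLE

Let $p_W=0$, let $Z$ be uniform on $[-1/2,1/2]^{p_Z}$, and let

$$X=Z_1+\varsigma_nV,\qquad0<\varsigma_n\le1/8,$$

where $V$ is uniform on $[-1,1]$ and independent of $Z$. Let $\mathcal M$ be a Hölder ball of order $\beta_m>p_Z$, and let Assumption 3.1 hold with $f$ a fixed constant. Take $\Theta_0=\theta'(0)$ and $h=n^{-1/(2\beta+1)}$, so that $\sigma_n=h^{\beta-1}$. Put

$$\bar\beta=\max(\beta,\beta_m),\qquad a_n=\min\{1,(n\varsigma_n^2)^{-1/(2\bar\beta-1)}\}.$$

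**PROPOSITION 5.1.** *In this design, $\sigma_n+\Delta_n\asymp\sigma_n+a_n^{\bar\beta-1}$. Moreover, $\Delta_n=o(\sigma_n)$ if and only if $a_n^{\bar\beta-1}=o(\sigma_n)$.*

For $\beta_m\le\beta$, the condition is $\varsigma_n/h\to\infty$. The oracle property thus survives collinearity as long as the spread of $X$ given $Z$ is of larger order than the bandwidth. For $\beta_m>\beta$, it survives for some $\varsigma_n=o(h)$ as well. The ball condition of Section 4.2 holds with $c_2=p_Z+1$, uniformly in $\varsigma_n$. Theorem 4.1 therefore gives sharp inference on both sides of the threshold.

## 6. CONCLUSION

Under our smoothness and error conditions, overlap in (1.1) can be replaced by a modulus condition that is necessary and sufficient for the oracle property. Valid normal inference remains available when that condition fails. We have not treated entropy exponents $t\ge1$ or adaptation to an unknown class $\mathcal F$. Our estimators are defined by infinite-dimensional optimization problems, and we make no claim about their computational cost or finite sample performance.

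## NOTES

1. Write $\delta_n$ for his first-stage bandwidth. His Assumption 3.5(iii) gives $\delta_n=o(h^{5/2})$ and $nh^5\delta_n^{2(1+p_W+p_Z)}\to\infty$. Together these force $nh^{5(2+p_W+p_Z)}\to\infty$.

2. For constant $f$, his influence function is that of the local linear oracle multiplied by $f_{XW}f_Z/f_{XWZ}$. This factor has mean one given $(X,W)$. By Jensen's inequality it cannot lower the variance, and it raises the variance when $Z$ depends on $(X,W)$ at $x_0$.

## REFERENCES

Armstrong, T.B. & M. Kolesár (2018) Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Baraud, Y., L. Birgé, & M. Sart (2017) A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207, 425–517.

Bercu, B. & A. Touati (2008) Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 1848–1869.

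Christopeit, N. & S. Hoderlein (2006) Local partitioned regression. *Econometrica* 74, 787–817.

Diestel, J. & J.J. Uhl (1977) *Vector Measures*. American Mathematical Society.

Donoho, D.L. (1994) Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Giessing, A. & J. Wang (2021) Debiased inference on heterogeneous quantile treatment effects with regression rank-scores. arXiv:2102.01753.

Han, S. (2020) Nonparametric estimation of triangular simultaneous equations models under weak identification. *Quantitative Economics* 11, 161–202.

Hirshberg, D.A. & S. Wager (2021) Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Hjort, N.L. & D. Pollard (1993) Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Horowitz, J.L. & S. Lee (2005) Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association* 100, 1238–1249.

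Knight, K. (1998) Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Lee, S. (2007) Endogeneity in quantile regression models: A control function approach. *Journal of Econometrics* 141, 1131–1158.

Lee, Y.K., E. Mammen, & B.U. Park (2010) Backfitting and smooth backfitting for additive quantile models. *Annals of Statistics* 38, 2857–2883.

Liang, T., A. Rakhlin, & K. Sridharan (2015) Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*.

Mou, W., P. Ding, M.J. Wainwright, & P.L. Bartlett (2023) Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Powell, J.L. (1991) Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

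van der Vaart, A.W. & J.A. Wellner (1996) *Weak Convergence and Empirical Processes*. Springer.

Wahl, M. (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zhan, H. (2026) Online quantile regression for nonparametric additive models. arXiv:2604.08969.

Zhang, Y., L. Liu, & Z. Zhang (2026) Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

Zhang, Z. (2017) Local partitioned quantile regression. *Econometric Theory* 33, 1081–1120.

## APPENDIX: Proofs

Throughout, $C$ and $c$ are positive constants that do not depend on $n$. In Lemmas A.1–A.3 they do not depend on the design either. The first two subsamples have size $N$, and the third has size at least $N$. Let $M\ge1$ bound $|q_\delta|$ for $\delta\in2\mathcal F$. Put

$$\delta_0=\eta_0-\widehat\eta,\qquad e=q_{\delta_0},\qquad\gamma=(1-\alpha)/p,$$

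so that $\widehat U=U+e$.

Young's inequality gives $|\chi|^{2-2a/p}|y|^a\le\chi^2+|y|^p$ for $0<a<p$. Hence, if $|\chi|\le\epsilon$,

$$|\chi||y|^{3/2}\le\epsilon^\gamma(\chi^2+|y|^p),\qquad\chi^2|y|^{1-\alpha}\le\epsilon^{2\gamma}(\chi^2+|y|^p). \tag{A.1}$$

We also use the identity of Knight (1998),

$$\rho(U-a)-\rho(U)=-a\psi(U)+\mathcal I(a),\qquad\mathcal I(a)=\int_0^a(I\{U\le y\}-I\{U\le0\})\,dy. \tag{A.2}$$

By Assumption 3.1, $\mathrm E[\mathcal I(a)\mid S]=fa^2/2+O(|a|^3)$ and $\mathrm E[\mathcal I(a)^2\mid S]\le C|a|^3$ for bounded $a$. Since the distribution function is monotone, we also have $\mathrm E[\mathcal I(a)\mid S]\ge ca^2$ for $|a|\le M$.

The first lemma is a chaining bound in the offset form of Liang, Rakhlin, and Sridharan (2015).

**LEMMA A.1.** *Let $\Xi(a,o)$ and $\mathcal V(a,o)$ be bounded measurable functions of $a\in[-M,M]$ and an observation $o$. Suppose that $\Xi(0,o)=0$ and*

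$$|\Xi(a',o)-\Xi(a'',o)|^2\le|a'-a''|^\alpha\,\mathcal V(a,o)\quad\text{whenever }|a'|,|a''|\le|a| .$$

*Let $\Xi_\delta$ and $\mathcal V_\delta$ denote their values at $a=q_\delta(S)$, and let $\mathbb P$ average $N$ observations. For $\vartheta,x>0$, with probability at least $1-\exp(-x)$,*

$$|(\mathbb P-P)\Xi_\delta|\le\frac{C(1+x)}{N\vartheta}+\vartheta(\mathbb P+P)\mathcal V_\delta\quad\text{for all }\delta\in2\mathcal F .$$

*In particular, if $\mathcal V=C\Xi$, then uniformly in $\delta$,*

$$\mathbb P\Xi_\delta\le2P\Xi_\delta+O_p(1/N),\qquad P\Xi_\delta\le2\mathbb P\Xi_\delta+O_p(1/N). \tag{A.3}$$

**Proof.** As in Bercu and Touati (2008), we use $\exp(y-y^2/2)\le1+y+y^2/2$. For a fixed bounded function $F$, it gives

$$P\exp(\vartheta F-\vartheta^2F^2/2)\le\exp(\vartheta PF+\vartheta^2PF^2/2).$$

Apply Markov's inequality to $F$ and $-F$. With probability at least $1-2\exp(-x)$,

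$$|(\mathbb P-P)F|\le x/(N\vartheta)+(\vartheta/2)(\mathbb P+P)F^2. \tag{A.4}$$

For $i\ge0$, take an $M2^{-i}$-net of $\{q_\delta:\delta\in2\mathcal F\}$ in the supremum norm, with logarithmic cardinality at most $C2^{it}$. Let $a_i$ be the net point nearest to $q_\delta$, soft-thresholded at level $M2^{-i}$. Then $a_0=0$, $|a_i|\le|q_\delta|$ and $|a_i-q_\delta|\le2M2^{-i}$.

It follows that $\Xi_\delta=\sum_{i\ge1}F_i$, with uniform convergence, where

$$F_i=\Xi(a_i,\cdot)-\Xi(a_{i-1},\cdot),\qquad F_i^2\le C2^{-i\alpha}\mathcal V_\delta .$$

As $\delta$ varies, $F_i$ ranges over at most $\exp(C2^{it})$ functions. Apply (A.4) to each of them with $\vartheta_i=c\vartheta2^{i(t+\alpha)/2}$ and $x_i=C2^{it}+i+1+x$. The failure probabilities sum to less than $\exp(-x)$. Because $t<\alpha$, we have $\sum_ix_i/\vartheta_i\le C(1+x)/\vartheta$. For small $c$, we also have $\sum_iC\vartheta_i2^{-i\alpha}\le\vartheta$. This proves the main bound. Taking $\vartheta$ to be a small constant gives (A.3). ∎

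**LEMMA A.2.** *The comparisons (A.3) hold for $q_\delta^2$ and for $|q_\delta|^p$. Moreover, $P|e|^p$, $\mathbb P_1|e|^p$ and $\mathbb P_2|e|^p$ are $O_p(1/N)$.*

**Proof.** Suppose that a function has Lipschitz constant $A$ on $[-|a|,|a|]$. It then satisfies the hypothesis of Lemma A.1 with $\mathcal V=A^2(2|a|)^{2-\alpha}$. For $\Xi=a^2$ and $\Xi=|a|^p$, this is at most $C\Xi$, which proves the first claim.

Next take $\Xi(a,o)=|a|^\alpha\{\rho(U-a)-\rho(U)\}$. Here $A=2|a|^\alpha$, so $\mathcal V=C|a|^p$. By (A.2), $P\Xi_\delta\ge cP|q_\delta|^p$. Lemma A.1 with a small constant $\vartheta$, together with the first claim, gives

$$Q(\eta,\eta_0)\ge(c/2)P|q_{\eta-\eta_0}|^p-R_N\quad\text{for all }\eta\in\mathcal F,$$

where $R_N=O_p(1/N)$. Since $Q$ is antisymmetric, $\max_{\eta'}Q(\eta_0,\eta')\le R_N$. The definition of $\widehat\eta$ then gives $Q(\widehat\eta,\eta_0)\le R_N$. Hence $P|e|^p\le4R_N/c$. The empirical bounds follow from (A.3). ∎

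**LEMMA A.3.** *Let $0<\epsilon\le M$ depend at most on the first subsample. Put $\mathcal E(\chi,\delta)=\mathbb P_2[\chi\xi_\delta]-P[\chi fq_\delta]$. The bound*

$$|\mathcal E(\chi,\delta)|\le O_p(1)\,\epsilon^\gamma\big(N^{-1}+P\chi^2+P|q_\delta|^p\big)$$

*holds in each of two cases:*

*(i) uniformly in $\delta\in2\mathcal F$, for a weight $\chi(S)$ with $|\chi|\le\epsilon$ that depends only on the first subsample;*

*(ii) uniformly in $\chi=[q_\zeta]_\epsilon$, $\zeta\in\mathcal F$, for a $\delta\in2\mathcal F$ that depends only on the first subsample.*

*In addition:*

*(iii) if $|\chi|\le\epsilon$ and $\chi$ depends only on the first two subsamples, then*

$$\mathbb P_3[\chi\psi(\widehat U)]=\mathbb P_3[\chi\psi(U)]+P[\chi fe]+O_p\{\epsilon^\gamma(N^{-1}+P\chi^2)\};$$

*(iv) uniformly in $\chi=[q_\zeta]_\epsilon$, $\zeta\in\mathcal F$,*

$$|(\mathbb P_2-P)\chi^2|\le\epsilon^\gamma\{O_p(1/N)+C(\mathbb P_2+P)\chi^2\}.$$

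**Proof.** Condition on the first subsample. By Assumption 3.1,

$$\mathrm E[(b-|U+e|)_+\mid S]=\int_0^b\Pr(|U+e|\le y\mid S)\,dy=fb^2+O(b^3+be^2).$$

Also $\Pr(|U+e|\le b\mid S)\le C(b+|e|)$. Take $b=|q_\delta|^{1/2}$ and use that $q_\delta$ and $e$ are bounded. This gives

$$|\mathrm E[\xi_\delta\mid S]-fq_\delta|+\mathrm E[\xi_\delta^2\mid S]\le C(|q_\delta|^{3/2}+|e|^{3/2}). \tag{A.5}$$

By (A.1) and Lemma A.2, both $|P[\chi(\xi_\delta-fq_\delta)]|$ and $P[|\chi|\xi_\delta^2]$ obey the bound claimed for $\mathcal E$. For (i) and (ii), it remains to bound $(\mathbb P_2-P)[\chi\xi_\delta]$.

(i) Take $\Xi(a,o)=\chi\operatorname{sgn}(a)(|a|^{1/2}-|\widehat U|)_+$. Soft-thresholding is a contraction, so $|\Xi(a',o)-\Xi(a'',o)|^2\le2\chi^2|a'-a''|$. By (A.1), we may take $\mathcal V=C\epsilon^{2\gamma}(\chi^2+|a|^p)$. Apply Lemma A.1 with $\vartheta=\epsilon^{-\gamma}$. Then use Lemma A.2 and $\mathbb P_2\chi^2=O_p(P\chi^2)$.

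(ii) Take $\Xi(a,o)=[a]_\epsilon\xi_\delta$. For $|a'|,|a''|\le|a|$,

$$|[a']_\epsilon-[a'']_\epsilon|^2\le|a'-a''|^\alpha(2|[a]_\epsilon|)^{2-\alpha}. \tag{A.6}$$

Since $1-\alpha\ge2\gamma$, we may take $\mathcal V=C\epsilon^{2\gamma}|[a]_\epsilon|\xi_\delta^2$. Lemma A.1 with $\vartheta=\epsilon^{-\gamma}$ bounds the fluctuation by

$$\epsilon^\gamma\{O_p(1/N)+C(\mathbb P_2+P)[|\chi|\xi_\delta^2]\}.$$

By (A.6) and $\xi_\delta^2\le M$, the function $|[a]_\epsilon|\xi_\delta^2$ itself satisfies (A.3). We may therefore replace $\mathbb P_2$ by $P$ in this bound, and $P[|\chi|\xi_\delta^2]$ was bounded above.

(iii) Condition on the first two subsamples. The average $\mathbb P_3[\chi\{\psi(U+e)-\psi(U)\}]$ has mean $P[\chi fe]+O(P[|\chi|e^2])$. Its variance is at most $CP[\chi^2|e|]/N$. Now apply (A.1) and Lemma A.2.

(iv) Take $\Xi=[a]_\epsilon^2$. By (A.6), we may use $\mathcal V=C\epsilon^{2\gamma}[a]_\epsilon^2$ and $\vartheta=\epsilon^{-\gamma}$. ∎

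**LEMMA A.4.** *Let $R$ be linear and continuous on $\mathcal F$. Put $\Delta=\max\{|R\eta|:\eta\in\mathcal F,\ Pq_\eta^2\le1/n\}$. There is $\zeta^*\in\mathcal F$ such that*

$$Pq_{\zeta^*}^2\le C/n,\qquad\sup_{\eta\in\mathcal F}\big|R\eta-n\Delta P[fq_{\zeta^*}q_\eta]\big|\le C\Delta .$$

**Proof.** This is the duality argument of Donoho (1994). Rescaling $\eta$ gives $|R\eta|\le\Delta\max(1,\sqrt n\|q_\eta\|_2)$ on $\mathcal F$. If $\Delta=0$, take $\zeta^*=0$.

Otherwise, let $\zeta^*$ maximize $R\eta-(n\Delta/2)P[fq_\eta^2]$ on $\mathcal F$. The maximum is nonnegative, so $nPq_{\zeta^*}^2\le C$ and $R\zeta^*\le C\Delta$. For every $\eta\in\mathcal F$, the first-order condition gives

$$R\eta-n\Delta P[fq_{\zeta^*}q_\eta]\le R\zeta^*-n\Delta P[fq_{\zeta^*}^2]\le C\Delta .$$

Symmetry of $\mathcal F$ gives the absolute value. ∎

**LEMMA A.5.** *Under the assumptions of Theorem 3.1, $\widehat D\to^pD$ and*

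$$\widetilde\Theta=L_h\eta_0+\frac1n\sum_{i=1}^nv_0(S_i)\psi(U_i)+o_p(\sigma_n).$$

**Proof.** By Hölder's inequality and Lemma A.2, replacing $\widehat U$ by $U$ changes $\widehat D$ by at most

$$Cb^{-2}\mathbb P_1[h^{-1}K(u)|e|]=O_p\{b^{-2}(nh)^{-1/p}\}=o_p(1).$$

After this replacement, the mean is $\int K(u)D(x_0+hu)\,du+O(b)$ and the variance is $O\{(nhb)^{-1}\}$. This proves the first claim.

Let $\phi^\dagger$ be the degree-$k$ Taylor polynomial of the true $\phi$ at $x_0$. Put $d=(\phi-\phi^\dagger)(X)^\top\mathbf W$ and $\mathbf x=\mathbf r(u)\otimes\mathbf W$. On the window, $|d|\le Ch^\beta=O\{(nh)^{-1/2}\}$. After centering at $\phi^\dagger$ and rescaling, the oracle minimizes the convex function

$$a\mapsto\sum_iK(u_i)\big\{\rho(U_i+d_i-a^\top\mathbf x_i/\sqrt{nh})-\rho(U_i+d_i)\big\}.$$

By (A.2) and Assumption 3.2, for each $a$ this equals $\tfrac12a^\top(\Lambda\otimes D)a-a^\top A_n+o_p(1)$, where

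$$A_n=\frac1{\sqrt{nh}}\sum_iK(u_i)\mathbf x_i\psi(U_i)+\sqrt{nh}\int K(u)\,\mathbf r(u)\otimes D(\phi-\phi^\dagger)(x_0+hu)\,du=O_p(1).$$

For convex functions with such a pointwise expansion, the minimizer is $(\Lambda\otimes D)^{-1}A_n+o_p(1)$ (Hjort and Pollard, 1993, Basic Corollary). Take the $(j,l)$ coordinate, and use that $L_h$ and $L$ agree on polynomials of degree $k$. ∎

**Proof of Theorem 3.1.** (i) Consider one rotation, so that $N=n/3$, and write $\widehat J$ for its minimum. Let $\Delta^w$ be (3.1) with $w$ in place of $v_0$. Lemma A.5 gives $\|w-v_0\|_2=o_p(\sqrt n\sigma_n)$. Hence

$$|\Delta^w-\Delta_n|=o_p(\sigma_n),\qquad\mathbb P_3[(w-v_0)\psi(U)]=o_p(\sigma_n). \tag{A.7}$$

The weight $\chi=w/(n\sigma_n)$ has $\sup|\chi|=O_p\{(nh)^{-1/2}\}$ and $P\chi^2=O_p(1/n)$. Put $\varepsilon_n=\sigma_n(nh)^{-\gamma/2}$. Lemma A.3(i) gives, uniformly in $\delta$,

$$|\mathcal E(w,\delta)|\le O_p(\varepsilon_n)(1+nP|q_\delta|^p). \tag{A.8}$$

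We first bound $\widehat J$. Apply Lemma A.4 to $R\eta=L_h\eta-P[wfq_\eta]$, and set $\lambda^*=n\Delta^w$. At $(\lambda^*,\zeta^*)$, the numerator in (2.3) is at most

$$C\Delta^w+|\mathcal E(w,\delta)|+\lambda^*|\mathcal E(q_{\zeta^*},\delta)|\le O_p(\Delta^w+\varepsilon_n)(1+nP|q_\delta|^p).$$

Here we used (A.8) and Lemma A.3(i) with $\epsilon=M$. By Lemma A.2, the last factor is at most $O_p(1)$ times the denominator in (2.3). The penalty at $(\lambda^*,\zeta^*)$ is $O_p(\Delta^w)$. Therefore

$$\widehat J=O_p(\Delta^w+\varepsilon_n). \tag{A.9}$$

Next, the penalty at the minimizer and Lemma A.2 give

$$\widehat\lambda\big(n^{-1}+Pq_{\widehat\zeta}^2\big)=O_p(\widehat J),\qquad\text{so that}\qquad\widehat\lambda\|q_{\widehat\zeta}\|_2/\sqrt n=O_p(\widehat J). \tag{A.10}$$

Let $\delta\in2\mathcal F$ depend only on the first subsample, with $P|q_\delta|^p=O_p(1/n)$. By (A.8), (A.10) and Lemma A.3(ii) with $\epsilon=M$,

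$$\begin{aligned}|L_h\delta-P[\widehat vfq_\delta]|&\le\widehat J(1+n\mathbb P_2|q_\delta|^p)+|\mathcal E(w,\delta)|+\widehat\lambda|\mathcal E(q_{\widehat\zeta},\delta)|\\&=O_p(\widehat J+\varepsilon_n).\end{aligned} \tag{A.11}$$

Apply Lemma A.3(iii) to $w/(n\sigma_n)$ and to $q_{\widehat\zeta}$. By (A.10), $\widehat\lambda\mathbb P_3[q_{\widehat\zeta}\psi(U)]=O_p(\widehat J)$. Thus (2.4) equals

$$L_h\eta_0+\mathbb P_3[w\psi(U)]-\{L_h\delta_0-P[\widehat vfe]\}+O_p(\widehat J+\varepsilon_n).$$

By Lemma A.2, (A.11) applies to $\delta_0$. Now use (A.7) and (A.9), average over the rotations, and compare with Lemma A.5. This proves the first two assertions.

For the third, apply (A.11) to a $\delta$ that attains $\Delta^w$. Since $\|q_\delta\|_2\le n^{-1/2}$,

$$\Delta^w\le O_p(\widehat J+\varepsilon_n)+C\widehat\lambda\|q_{\widehat\zeta}\|_2/\sqrt n=O_p(\widehat J+\varepsilon_n).$$

(ii) Use (i) and Lemma A.5. The summands $v_0(S_i)\psi(U_i)/(n\sigma_n)$ are bounded by $C(nh)^{-1/2}$, and Assumption 3.2 gives the stated covariances. The Lindeberg theorem applies.

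(iii) Let $\eta^*$ attain (3.1), and put $c_1=\min\{1,1/(4\sqrt{C_1})\}$. Compare $\eta^{(0)}=0$ with $\eta^{(1)}=c_1\eta^*$. The squared Hellinger distance between the two sample laws $\Pr_0$ and $\Pr_1$ is at most $nC_1c_1^2Pq_{\eta^*}^2\le1/16$. Their total variation distance is therefore at most $1/4$.

For $a=0,1$, define

$$T^{(a)}=L_h\eta^{(a)}+\frac1n\sum_iv_0(S_i)\psi(Y_i-q_{\eta^{(a)}}(S_i)).$$

By Lemma A.5, $\widetilde\Theta=T^{(a)}+o_p(\sigma_n)$ under $\Pr_a$. Under $\Pr_0$, the difference $T^{(1)}-T^{(0)}$ has mean

$$c_1\{L_h\eta^*-P[v_0fq_{\eta^*}]\}+O(h^{-j-1}/n),$$

and its variance is at most $CP[v_0^2|q_{\eta^*}|]/n\le C\sigma_n^2(nh)^{-1/2}$. Hence $|T^{(1)}-T^{(0)}|=c_1\Delta_n+o_p(\sigma_n)$.

Let $A_a=\{|T_n-T^{(a)}|\ge c_1\Delta_n/4\}$. Along the subsequence, $\Pr_0(A_0\cup A_1)\to1$. It follows that $\Pr_0(A_0)+\Pr_1(A_1)\ge3/4-o(1)$. The claim holds with $c=c_1/8$. ∎

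**Proof of Corollary 3.2.** (i) Take any $\eta_n=(\phi_n,m_n)\in\mathcal F$ with $Pq_{\eta_n}^2\le1/n$. Write $\mathbf w=(1,w^\top)^\top$, and define

$$\bar\phi_n(u)=\sqrt{nh}\,\phi_n(x_0+hu),\qquad\bar m_n=\sqrt{nh}\,m_n,\qquad\bar q_n=\bar\phi_n(u)^\top\mathbf w+\bar m_n(z).$$

Let $\nu_n=f_S(x_0+hu,w,z)\,du\,d\varrho$ and $\nu=du\otimes\nu_0$. Then $\int\bar q_n^2\,d\nu_n\le1$. For each fixed $A$, $\nu_n\to\nu$ in total variation on $\{|u|\le A\}$, so

$$\int_{|u|\le A}\min(\bar q_n^2,1)\,d\nu\le1+o(1).$$

Letting $A\to\infty$ slowly, we find points $u_n$ such that $\bar q_n(u_n,\cdot)\to0$ in $\nu_0$-measure.

Write $\bar\phi_n(u_n)=(b_n,c_n^\top)^\top$. Then $b_n+c_n^\top w+\bar m_n(z)\to0$ in $\nu_0$-measure. Suppose that $c_n\not\to0$. Dividing by $|c_n|$ along a subsequence shows that some $c^\top w$ with $|c|=1$ is a limit in measure of functions of $z$. It is then itself a function of $z$, which is excluded. Hence $c_n\to0$, and $\mu_n=\bar m_n+b_n\to0$ in $\nu_0$-measure.

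Restrict to $|u|\le1$ and put $\varphi_n=\bar\phi_n-b_n\iota_0$, so that $\bar q_n=\varphi_n^\top\mathbf w+\mu_n$. Then $\varphi_n^\top\mathbf w$ is bounded in $\nu$-measure. Also, $\varphi_n$ is a polynomial of degree $k$ plus a remainder of size $O(\sqrt{nh}\,h^\beta)=O(1)$.

The polynomial's coefficients are bounded. Otherwise, normalizing them and passing to a limit would give a nonzero polynomial $\varphi$ with $\varphi(u)^\top\mathbf w=0$ almost everywhere under $\nu$. This contradicts $\int\mathbf w\mathbf w^\top d\nu_0=\Sigma>0$. So $\varphi_n$ is uniformly bounded, and $\mu_n$ is bounded in $L_2(\nu_n)$. Since $\mu_n\to0$ in $\nu_n$-measure, it follows that $\int|\mu_n|\,d\nu_n\to0$.

Finally, $\int K_j=0$ for $j\ge1$, and $(l,j)\ne(0,0)$. Subtracting $b_n\iota_0$ therefore leaves $L_h$ unchanged, and

$$\frac{L_h\eta_n-P[v_0fq_{\eta_n}]}{\sigma_n}=\int K_j\,\iota_l^\top\{I-D^{-1}D(x_0+hu)\}\varphi_n\,du-\int K_j\,\iota_l^\top D^{-1}\mathbf w\,f\mu_n\,d\nu_n .$$

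Both terms tend to zero.

(ii) The map $x\mapsto f_S(x,\cdot)$ into $L_1$ is Bochner integrable, so almost every $x$ is a Lebesgue point of it (Diestel and Uhl, 1977, Theorem II.2.9). The same holds for $D(\cdot)$ and $\Sigma(\cdot)$. Under the law of $X$, $f_X(x_0)>0$ almost surely. The measure $\nu_0$ is absolutely continuous, so every set $\{c^\top w=a(z)\}$ with $c\ne0$ is null. This gives the rank condition. It also gives $\Sigma>0$, and hence $D\ge\underline f\Sigma>0$. ∎

**Proof of Theorem 4.1.** Put $\varrho_n=1/(n\log n)$. Every positive power of $\epsilon_n$ is smaller in order than every power of $1/\log n$. By Lemma A.2, $\delta_0\in\mathcal C$ with probability tending to one, and $P|q_\delta|^p=O_p(\log^2n/n)$ uniformly on $\mathcal C$. By Lemma A.3(iv), uniformly over $\zeta\in\mathcal U$,

$$P\chi_\zeta^2=O_p(\log n/n),\qquad\big|(\mathbb P_2\chi_\zeta^2/n)^{1/2}-(P\chi_\zeta^2/n)^{1/2}\big|=o_p(\varrho_n). \tag{A.12}$$

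For these weights and directions, the remainders in Lemma A.3(i)–(iii) are $o_p(\varrho_n)$.

(i) Lemma A.3(ii) and (iii) give

$$\check\Theta-\Theta_0=\widehat b+\mathbb P_3[\widehat v\psi(U)]+\widehat\lambda\,o_p(\varrho_n),\qquad\widehat b=\widehat c-\{L\delta_0-\mathbb P_2[\widehat v\xi_{\delta_0}]\}.$$

We have $|\widehat b|\le\widehat B$ when $\delta_0\in\mathcal C$, and $\widehat\lambda\varrho_n\le\widehat s$. Condition on the first two subsamples. By (A.12) and $N/n\to0$, the standard deviation of $\mathbb P_3[\widehat v\psi(U)]$ is $\widehat s_0+\widehat s\,o_p(1)$.

If $nP\chi_{\widehat\zeta}^2\ge\epsilon_n$, let $G_n$ be $\mathbb P_3[\chi_{\widehat\zeta}\psi(U)]$ divided by its conditional standard deviation. Its Berry–Esseen error is at most $C\epsilon_n^{1/2}$. Otherwise, the standard deviation of $\mathbb P_3[\widehat v\psi(U)]$ is at most $C\widehat\lambda\epsilon_n^{1/2}/n=\widehat s\,o(1)$, and we let $G_n$ be an independent standard normal variable. This proves the expansion. Coverage follows from $\widehat s_0\le\widehat s$ and $z_1>0$.

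(ii) The constraint in (4.1) is strictly satisfied at $\eta=0$, and $\omega_n>0$. Hence there is a Lagrange multiplier $\mu\ge0$ such that $\eta^*$ maximizes $L\eta-(\mu/2)Pq_\eta^2$ on $\mathcal F$. The maximum is $\omega_n-\mu r_n^2/2\ge0$.

Let $H(a)=2\int_0^a[y]_{\epsilon_n}dy$. By Assumption 4.1, the concave function $L\eta-(\mu/2)PH(q_\eta)$ has the same value and the same directional derivatives at $\eta^*$ as the previous one. It therefore has the same maximum. Put

$$\mu'=\mu+\frac{\omega_n}{r_n^2\sqrt{\log n}},\qquad\omega'=\omega_n\Big(1+\frac1{2\sqrt{\log n}}\Big),\qquad\lambda^*=\frac{\mu'}{\underline f}=O(n\omega_n).$$

Let $\zeta^*$ maximize $L\eta-(\lambda^*/2)P[fH(q_\eta)]$ on $\mathcal F$. Since $\lambda^*f\ge\mu$, this maximum is at most $\omega_n-\mu r_n^2/2=\omega'-\mu'r_n^2/2$.

Write $\chi^*=\chi_{\zeta^*}$, $v^*=\lambda^*\chi^*$ and $B^*=\sup_{\mathcal F}|L\eta-P[v^*fq_\eta]|$. The first-order condition, symmetry of $\mathcal F$, and the identity $2a[a]_{\epsilon_n}=H(a)+[a]_{\epsilon_n}^2$ give

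$$0\le B^*\le\omega'-\frac{\mu'}2\big(r_n^2+\|\chi^*\|_2^2\big)\le\omega'-\mu'r_n\|\chi^*\|_2 . \tag{A.13}$$

By the definition of $r_n$, we have $\mu'r_n\|\chi^*\|_2=\kappa\{\tau(1-\tau)/n\}^{1/2}\|v^*\|_2$. Also, (A.13) implies $n\|\chi^*\|_2^2\le C\sqrt{\log n}$. By Markov's inequality, $\zeta^*\in\mathcal U$ with probability tending to one.

Lemma A.3(i) shows that, uniformly over $\delta=\eta-\widehat\eta\in\mathcal C$,

$$L\delta-\mathbb P_2[v^*\xi_\delta]=\{L\eta-P[v^*fq_\eta]\}-\{L\widehat\eta-P[v^*fq_{\widehat\eta}]\}+o_p(\omega_n).$$

The second bracket does not depend on $\delta$. Hence the half-range $B$ at $v^*$ is at most $B^*+o_p(\omega_n)$. Combining this with (A.12), (A.13) and $\lambda^*\varrho_n=o(\omega_n)$ gives

$$\widehat B+\kappa\widehat s\le\omega'+o_p(\omega_n).$$

On the event $\{|\widehat b|\le\widehat B,\ G_n\ge-z_2\}$, part (i) gives $\Theta_0-\underline\Theta\le2(\widehat B+\kappa\widehat s)+o_p(\omega_n)$. The probability of this event tends to $\pi_2$.

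(iii) Put $c_1=1-\varepsilon/2$, and let $\Pr_\pm$ be the sample laws under $\pm c_1\eta^*$. Under $\Pr_-$, their log likelihood ratio is

$$-\frac{\underline f}{\tau(1-\tau)}\sum_i\{\rho(U_i-2c_1q_{\eta^*}(S_i))-\rho(U_i)\}.$$

Pass to a subsequence along which $4c_1^2\underline f^{\,2}nPq_{\eta^*}^2/\{\tau(1-\tau)\}\to\vartheta^2$. By (4.1), $\vartheta\le2c_1\kappa$. Since $nP|q_{\eta^*}|^3\le C\epsilon_n\to0$, (A.2) shows that the log likelihood ratio converges in law to $\mathcal N(-\vartheta^2/2,\vartheta^2)$.

Coverage under $\Pr_-$ gives $\Pr_-(T_n>-c_1\omega_n)\le1-\pi_1+o(1)$. The Neyman–Pearson lemma and Le Cam's third lemma then give

$$\limsup_n\Pr\nolimits_+(T_n>-c_1\omega_n)\le\Phi(2c_1\kappa-z_1)<\pi_2 .$$

Under $\Pr_+$ we have $\Theta_0=c_1\omega_n$. The event $\{\Theta_0-T_n\le2(1-\varepsilon)\omega_n\}$ is therefore contained in $\{T_n>-c_1\omega_n\}$. The bound does not depend on the subsequence, which completes the proof. ∎

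**Proof of Proposition 5.1.** Write $\varsigma=\varsigma_n$. On $[-3/8,3/8]$, $X$ has density one, and $V$ is uniform given $X$. Put

$$\bar m(z)=\mathrm E[m(Z)\mid Z_1=z],\qquad\widetilde m(x)=\mathrm E[m(Z)\mid X=x]=\mathrm E\,\bar m(x-\varsigma V).$$

For a function $F$ of $x$, write $L_aF=a^{-1}\int K_1(u)F(au)\,du$. Then $L_h\eta-P[v_0fq_\eta]=-L_h\widetilde m$.

*Upper bound.* Suppose that $Pq_\eta^2\le1/n$. The function $\bar q(z,v)=\theta(z+\varsigma v)+\bar m(z)$ is a conditional mean of $q_\eta$, so its $L_2$ norm is at most $Cn^{-1/2}$. For $0\le v\le1$,

$$\bar m(z+\varsigma)-\bar m(z)=\bar q(z+\varsigma,v-1)-\bar q(z,v).$$

Since $\widetilde m'(x)=\{\bar m(x+\varsigma)-\bar m(x-\varsigma)\}/(2\varsigma)$, it follows that

$$\|\widetilde m'\|_{L_2[-3/8,3/8]}\le C/(\varsigma\sqrt n). \tag{A.14}$$

Because $\int K_1=0$, integration by parts gives

$$|L_a\widetilde m|\le C\min\Big\{\sup_{|x|\le a}|\widetilde m'(x)|,\ \frac1{\varsigma\sqrt{na}}\Big\},\qquad a\le1/4. \tag{A.15}$$

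We show that $\Delta_n\le Ca_n^{\bar\beta-1}$. If $a_n=1$, this follows from (A.15), since $\widetilde m'$ is bounded. Otherwise $1/(\varsigma\sqrt n)=a_n^{\bar\beta-1/2}$, and there are three cases.

* Suppose that $\bar\beta=\beta_m$. The function $\widetilde m'$ is Hölder of order $\beta_m-1$. Smooth it with a kernel of sufficiently high order and bandwidth $a_n/4$. By (A.14), $\sup_{|x|\le h}|\widetilde m'(x)|\le Ca_n^{\beta_m-1}$, and (A.15) applies.
* Suppose that $\bar\beta=\beta$ and $a_n\le h$. Then (A.15) gives $|L_h\widetilde m|\le Ch^{-1/2}a_n^{\beta-1/2}\le Ca_n^{\beta-1}$.
* Suppose that $\bar\beta=\beta$ and $a_n>h$. The function $\theta+\widetilde m=\mathrm E[q_\eta\mid X=\cdot\,]$ has norm at most $n^{-1/2}$ in $L_2[-3/8,3/8]$. Hence, for $a\le1/4$,
$$|L_a\widetilde m+\theta'(0)|\le C\{a^{\beta-1}+(na^3)^{-1/2}\}.$$
Use this at $a=h$ and at $a=a_n/4$, and apply (A.15) at $a=a_n/4$. The result is $|L_h\widetilde m|\le Ca_n^{\beta-1}$.

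*Lower bound.* Consider a subsequence along which $a_n^{\bar\beta-1}\ge c\sigma_n$. Then $h\le Ca_n$. If $a_n<1$, we also have

$$\varsigma^2=\frac1{na_n^{2\bar\beta-1}}\le\frac{Ch^3}{a_n}\le Ca_n^2 .$$

In all cases, $h+\varsigma\le C_2a_n$ for some constant $C_2$.

Take a smooth compactly supported function $\Psi$ with $\Psi(x)=x$ on $[-C_2,C_2]$. Put

$$\theta(x)=c'a_n^{\bar\beta}\Psi(x/a_n),\qquad m(z)=-\theta(z_1).$$

For a small constant $c'$, this pair belongs to $\mathcal F$, and

$$Pq_\eta^2\le\varsigma^2\int(\theta')^2\le Cc'^2\varsigma^2a_n^{2\bar\beta-1}\le1/n .$$

For $|x|\le h$ we have $\widetilde m(x)=-c'a_n^{\bar\beta-1}x$, so $\Delta_n\ge c'a_n^{\bar\beta-1}$. Together with the upper bound, this proves both assertions. ∎
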